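# Do Optimally Compressed Representations Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) theory holds that it is easy to learn from a representation with few bits. This is a theorem when the representation is fixed in advance. Hafez-Kolahi, Kasaei and Soleymani-Baghshah identified two obstacles to going further: the sample complexity is exponential in $1/\epsilon$, and the bound fails for features fitted to the labeled training set. They proposed unsupervised compression as a way out and left its analysis open.

We carry out this analysis for encoders that minimize a compression penalty plus the squared reconstruction error on the training set. The encoder has no capacity constraint, and the inputs may have any distribution on a Hilbert space. For mutual information, the sample complexity is $e^{I/\epsilon}$ up to a polynomial factor, and the exponent is exact. For Shannon entropy it is $e^{\Theta(H/\epsilon)}$. For entropies of order $0<\alpha<1$ it is $e^{H_\alpha}$ times a polynomial in $H_\alpha$ and $1/\epsilon$, which removes both obstacles. All these information measures are computed on the training set. No other order works: in particular, globally optimal 2-means can overfit with one bit at arbitrarily large sample sizes.

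The entropy bounds also hold for features chosen with the labels. The additional cost is the square root of their suboptimality as compressors, and this dependence is tight.

**Keywords:** Compressed Representation; Generalization Bound; Information Bottleneck; Unsupervised Learning.

## 1. Introduction

A guarantee about unseen examples requires some restriction on the learning problem. Classical theory restricts the hypothesis class. The IB principle (Tishby et al., 1999) suggests restricting the information that a feature $T$ keeps about the input $X$. This is attractive because it refers neither to an architecture nor to a number of parameters. Its best-known quantitative form is the *input compression conjecture*, which says that the generalization gap is small once the sample size is well above $e^{I(X;T)}$ (Shwartz-Ziv et al., 2019).

Hafez-Kolahi et al. (2019) examined this claim rigorously. For a fixed feature with $H$ bits of entropy, they proved that about $2^{6H/\epsilon}/\epsilon^2$ samples give a gap of at most $\epsilon$, and that the $1/\epsilon$ in the exponent is necessary. They also showed that no such bound holds for a learned encoder, which can simply copy the training labels into a one-bit feature. Since that example uses the labels, they suggested studying unsupervised feature extractors such as autoencoders.

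Later bounds for learned features bring in another quantity. Kawaguchi et al. (2023) add the information that the encoder holds about the sample. Sefidgaran et al. (2023) use a joint description length of the training and test features. For features learned without labels, Bansal et al. (2021) assume that a train–test discrepancy called the rationality gap is small. They also observe that hiding the labels is not sufficient, since an encoder may behave arbitrarily off the training set. None of these results says whether compression, as it is actually optimized, prevents this behavior.

This paper shows that it does, and determines for which measures of compression. The reason is that entropy is strictly concave. If many training points lay near the boundaries between cells, moving them together would save bits at almost no cost in reconstruction error. A good compressor is therefore *rigid*: all nearby encoders treat the training set in almost the same way. We show that rigidity can take the place of a capacity constraint.

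Section 2 summarizes the contributions and Section 3 gives the definitions. Section 4 proves the bound for deterministic encoders, and Section 5 studies its tightness. Section 6 treats stochastic encoders and compares the results with earlier bounds. Section 7 discusses their implications.

## 2. Summary of Contributions

Logarithms are natural and entropies are in nats. No bound below depends on the dimension, on moments of the input, or on the weight $\beta$ of the reconstruction error.

1. **A generalization bound for learned deterministic features.** Take any partition of the $n$ training inputs, and let $\Delta$ be its suboptimality for the objective "entropy penalty plus $\beta$ times distortion". For the Shannon penalty, with high probability, every classifier built on the resulting encoder has gap at most
$$
\frac{(1+e)H}{(1-o(1))\log n}+57\sqrt\Delta+o\!\left(\frac1{\log n}\right).
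$$
For a penalty of order $\alpha\in(0,1)$, the first and last terms are replaced by $C_\alpha\log n\,(e^{H_\alpha}/n)^{\theta}$ with $\theta>0$. Thus the threshold predicted by the input compression conjecture holds for these learned features, with $H_\alpha$ as the measure of compression (Theorem 4 and Corollary 5).

2. **The range of valid compression measures.** Optimal deterministic compressors admit a distribution-free bound exactly for the orders $0<\alpha\le1$. Order zero counts the feature values. It is the strongest of these constraints for a fixed encoder, yet it gives no guarantee for a learned one. The terms $H/\log n$ and $\sqrt\Delta$ are both necessary up to constants (Section 5).

3. **The exact exponent for mutual information.** For the optimal stochastic encoder, $e^{I/\epsilon}$ samples are necessary and sufficient, up to a polynomial factor (Theorem 8).

## 3. Definitions

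The input space $\mathcal X$ is a real separable Hilbert space, for example $\mathbb R^d$ for any $d$. Labels are in $\{0,1\}$. The training set $S=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge3$, is drawn i.i.d. from an arbitrary distribution $\rho$. A classifier $f$ has true error $R(f)$, average training error $R_S(f)$, and
$$\operatorname{gap}(f)=|R(f)-R_S(f)|.$$
The *mass* of a set of training indices is its size divided by $n$. The letter $C$ denotes an absolute constant that may change from line to line. We make the usual measurability conventions for suprema.

For $\alpha>0$ with $\alpha\neq1$, let
$$\varphi(p)=\frac{p^\alpha-p}{\alpha(1-\alpha)}.$$
For $\alpha=1$ let $\varphi(p)=-p\log p$. In both cases $\varphi(0)=0$ and $\varphi''(p)=-p^{\alpha-2}$. For $\alpha=0$ let $\varphi(p)=\mathbf 1[p>0]$. The penalty $\sum_j\varphi(p_j)$ is the Tsallis entropy up to normalization. It is an increasing function of the Rényi entropy
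$$H_\alpha=\frac1{1-\alpha}\log\sum_jp_j^\alpha,\qquad H_1=-\sum_jp_j\log p_j .$$

**Definition 1 (Deterministic compression).** Fix $\alpha\ge0$ and $\beta>0$. Let $\Pi=(A_1,\dots,A_k)$ be a partition of $\{1,\dots,n\}$ into any number of nonempty cells, numbered in nonincreasing order of size. Let $p_j$ be the mass of $A_j$ and $t_j$ the mean of its inputs. Put
$$
D(\Pi)=\frac1n\sum_j\sum_{i\in A_j}\|x_i-t_j\|^2,\qquad
J(\Pi)=\sum_j\varphi(p_j)+\beta D(\Pi). \tag{1}
$$
The *redundancy* of $\Pi$ is $\Delta=J(\Pi)-\min_{\Pi'}J(\Pi')$, and $\Pi$ is *optimal* if $\Delta=0$. Its encoder is
$$
T_\Pi(x)=\arg\min_j\big\{\beta\|x-t_j\|^2+\varphi'(p_j)\big\}, \tag{2}
$$
with ties going to the smallest index. A *decoder* is any map $g:\{1,\dots,k\}\to\{0,1\}$, and the resulting classifier is $g\circ T_\Pi$.

For $\alpha=1$ this is entropy-constrained vector quantization with its standard encoding rule (Chou et al., 1989). It is the unsupervised counterpart of the deterministic IB (Strouse and Schwab, 2017). For $\alpha=0$ it is $k$-means with a penalty on $k$ (Kulis and Jordan, 2012).

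**Definition 2 (Stochastic compression).** A *codebook* $q$ is a probability measure on $\mathcal X$ with finitely many atoms $t_j$, of weights $w_j>0$. Put
$$
L_q(x)=\sum_jw_je^{-\beta\|x-t_j\|^2},\qquad
p(j|x)=\frac{w_je^{-\beta\|x-t_j\|^2}}{L_q(x)}. \tag{3}
$$
The codebook is *optimal* if it maximizes $\sum_i\log L_q(x_i)$. Errors are averaged over $T\sim p(\cdot|x)$, and $\hat I$ denotes $I(X;T)$ under the empirical distribution.

The encoders of optimal codebooks minimize the empirical value of $I(X;T)+\beta\,\mathbb E\|X-t_T\|^2$ (Blahut, 1972). This is the objective of a variational autoencoder with squared loss and unrestricted encoder, prior and reconstruction map.

**Definition 3 (Sample complexity).** Fix one of these objectives. Say that a sample *fails* if some optimal encoder with $H_\alpha\le h$ (respectively $\hat I\le h$), followed by some decoder, has gap greater than $\epsilon$. For $\epsilon,\delta\in(0,1)$, the sample complexity $c(h,\epsilon,\delta)$ is the least $n_0$ such that failure has probability at most $\delta$ for all $n\ge n_0$ and all $\mathcal X,\rho,\beta$.

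## 4. Sample Complexity Bound

Throughout this section $0<\alpha\le1$. After rescaling the inputs, we may take $\beta=1$. Fix a real number $M\in[1,n]$. A cell is *large* if it has at least $M$ points, and *small* otherwise. Let $\tau_M$ be the total mass of the small cells.

We first outline the argument. In infinite dimension, even two-cell encoders of the form (2) have infinite VC dimension, so we cannot cover the class. Instead, we use a small part of the sample to describe a *neighborhood* of the learned classifier. From each neighborhood we select a classifier with nearly the largest true error. This selection depends on few training points, so the selected classifier generalizes. Rigidity then shows that it has almost the same training error as the learned one. The use of representatives that depend on the distribution follows Lemma 1 of Hafez-Kolahi et al. (2019), and the counting follows sample compression (Littlestone and Warmuth, 1986).

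Write $\kappa(p)=p^{\alpha-1}$ and $\kappa_j=\kappa(p_j)\in[1,n]$. Let $r_\alpha=\alpha^{-1/(1-\alpha)}$, with $r_1=e$. Define
$$B(p',p)=\varphi(p)+\varphi'(p)(p'-p)-\varphi(p').$$
The first lemma measures the saving from resizing a cell and from opening a new one.

**Lemma 1.** *For $p>0$ and $p',z\ge0$,*
$$B(p',p)\ge\kappa(p)\frac{(p'-p)^2}{2\max(p,p')}, \tag{4}$$
$$z\varphi'(p)-\varphi(z)\ge\kappa(p)\,(z-r_\alpha p). \tag{5}$$

*Proof.* We have $B(p',p)=\int_p^{p'}(p'-s)s^{\alpha-2}\,ds$. If $p'\le p$, use $s^{\alpha-2}\ge p^{\alpha-2}$. If $p'>p$, use $s^{\alpha-2}\ge p^{\alpha+1}s^{-3}$ together with
$$\int_p^{p'}(p'-s)s^{-3}\,ds=\frac{(p'-p)^2}{2p^2p'}.$$
This proves (4).

The left side of (5) equals $(\alpha zp^{\alpha-1}-z^\alpha)/(\alpha(1-\alpha))$ if $\alpha<1$, and $z\log(z/(ep))$ if $\alpha=1$. It is convex in $z$, vanishes at $z=r_\alpha p$, and has derivative $\kappa(p)$ there. So (5) is its tangent-line inequality. ∎

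The next lemma is the central step. It places no restriction on the new centers of the small cells. This is needed because those cells may be too numerous to describe, and they may still attract test points.

**Lemma 2 (Rigidity).** *Let $\Pi$ have redundancy $\Delta$, and let $\eta\ge0$. Let $t'_1,\dots,t'_k\in\mathcal X$ satisfy $\|t'_j-t_j\|^2\le\eta^2\kappa_j$ for every large cell. Let $T'$ be the encoder (2) with $t'_j$ in place of $t_j$. Call an index $i$ a mover if it lies in a large cell $a$, its source, and its target $b=T'(x_i)$ differs from $a$. Then:*

*(i) the movers with a small target have mass at most $r_\alpha\tau_M+\Delta+\eta^2$;*

*(ii) the movers with a large target have mass at most $28\sqrt\Delta+12\eta\log_2(2n)$.*

*Proof.* A mover from $a$ to $b$ satisfies
$$\|x_i-t'_b\|^2-\|x_i-t'_a\|^2\le\varphi'(p_a)-\varphi'(p_b). \tag{6}$$

Let $U$ be any set of movers. Let $\mathcal L$ be a set of large cells that contains all sources and all large targets of $U$. Form a partition $\Pi'$ as follows. Each member of $U$ with a large target joins that cell. For each small cell $b$, the members of $U$ with target $b$ form a *new* cell, of mass $z_b$, while $A_b$ is left unchanged. Empty cells are discarded. Let $p'_j$ be the new mass of $j\in\mathcal L$.

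A mean minimizes the sum of squared distances, so any choice of centers gives an upper bound on $D(\Pi')$. Use $t'_j$ for $j\in\mathcal L$, use $t'_b$ for the new cell associated with $b$, and keep the other centers. Before any point moves, the change of centers adds exactly $\sum_{j\in\mathcal L}p_j\|t'_j-t_j\|^2$ to the distortion. Summing (6) over $U$ then gives
$$
D(\Pi')\le D(\Pi)+\eta^2\sum_{j\in\mathcal L}p_j\kappa_j-\sum_{j\in\mathcal L}\varphi'(p_j)(p'_j-p_j)-\sum_{b\text{ small}}z_b\varphi'(p_b).
$$
Add the change in the penalty and use $J(\Pi')\ge J(\Pi)-\Delta$. The result is
$$
\sum_{j\in\mathcal L}B(p'_j,p_j)+\sum_{b\text{ small}}\big[z_b\varphi'(p_b)-\varphi(z_b)\big]\le\Delta+\eta^2\sum_{j\in\mathcal L}p_j\kappa_j. \tag{7}
$$

*(i)* Put $\kappa^*=\kappa(M/n)\ge1$. Large cells have $\kappa_j\le\kappa^*$, and small cells have $\kappa_j\ge\kappa^*$. For a small cell $b$, let $\bar z_b$ be the mass of all movers with target $b$. Let $U$ consist of the movers whose target $b$ is small and satisfies $\bar z_b>r_\alpha p_b$. Let $\mathcal L$ contain all large cells. Since $B\ge0$, inequalities (5) and (7) give
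$$\kappa^*\sum_{b\text{ small}}(\bar z_b-r_\alpha p_b)_+\le\Delta+\eta^2\kappa^*.$$
Dividing by $\kappa^*$ proves (i).

*(ii)* Give each large cell the level $\lfloor\log_2\kappa_j\rfloor$. There are at most $\log_2(2n)$ levels. Give each mover with a large target the greater of the levels of its source and its target. Let $\mu_\ell$ be the mass of the movers of level $\ell$.

Fix $\ell$, and color the large cells red or blue independently and uniformly. Each mover goes from red to blue with probability $1/4$. Hence, for some coloring, the set $U$ of level-$\ell$ movers going from red to blue has mass at least $\mu_\ell/4$. Let $\mathcal L$ consist of the large cells of level at most $\ell$.

When $U$ moves, red cells only lose points and blue cells only gain points. Every member of $U$ leaves or enters a cell of level $\ell$. Therefore
$$\sum_{j\text{ of level }\ell}|p'_j-p_j|\ge\mu_\ell/4.$$
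Apply (4), the Cauchy–Schwarz inequality, and $\sum_j\max(p_j,p'_j)\le2$. The left side of (7) is then at least $2^\ell\mu_\ell^2/64$. The right side is at most $\Delta+2^{\ell+1}\eta^2$. Thus
$$\mu_\ell\le8\cdot2^{-\ell/2}\sqrt\Delta+12\eta,$$
and summing over the levels proves (ii). ∎

Taking $M=1$ and $\eta=0$ in Lemma 2 shows that the encoder nearly reproduces its own partition:
$$\text{the indices }i\text{ with }i\notin A_{T_\Pi(x_i)}\text{ have mass at most }28\sqrt\Delta. \tag{8}$$

We next describe the large centers to the accuracy that Lemma 2 requires. Approximating a mean by a subsample is standard (Inaba et al., 1994). No moment assumption is needed here, because $\Pi$ must compete with the partition that memorizes every point.

**Lemma 3 (Short description).** *Suppose $\Delta\le1$ and $0<\eta\le1$. For each large cell there is a nonempty sequence of training indices whose inputs have a mean $\tilde t_j$ with $\|\tilde t_j-t_j\|^2\le\eta^2\kappa_j/4$. The total length of these sequences is at most*
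$$\frac{9n\log n}{\alpha\eta^2M^\alpha}.$$

*Proof.* The partition into singletons has objective value $n\varphi(1/n)$. This is at most $n^{1-\alpha}\log n/\alpha$, by the inequality $e^s-1\le se^s$. Since the penalty is nonnegative and $\Delta\le1$,
$$D(\Pi)\le 2n^{1-\alpha}\log n/\alpha.$$

Let $\sigma_j^2$ be the average of $\|x_i-t_j\|^2$ over $A_j$. The mean of $m_j$ independent uniform draws from $A_j$ has expected squared distance $\sigma_j^2/m_j$ from $t_j$. So some sequence of length $m_j=1+\lfloor4\sigma_j^2/(\eta^2\kappa_j)\rfloor$ is accurate enough. Finally,
$$
\sum_{j\text{ large}}m_j\le\frac nM+\frac4{\eta^2}\sum_{j\text{ large}}\frac{p_j\sigma_j^2}{p_j^\alpha}
\le\frac nM+\frac4{\eta^2}\Big(\frac nM\Big)^\alpha D(\Pi)
\le\frac{9n\log n}{\alpha\eta^2M^\alpha}.\qquad∎
$$

**Theorem 4 (Generalization of learned compressed features).** *Fix $\alpha\in(0,1]$, $\beta>0$, $M\in[1,n]$ and any distribution $\rho$. With probability at least $1-\delta$, simultaneously for all partitions $\Pi$ and all decoders $g$,*
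$$
\operatorname{gap}(g\circ T_\Pi)\le(1+r_\alpha)\tau_M+57\sqrt\Delta+\frac{C\log n}{(\alpha M^\alpha)^{1/4}}+\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{9}
$$

*Proof.* Put $\eta=(\alpha M^\alpha)^{-1/4}$, so that $\eta\ge n^{-1/4}$. We may assume $\eta\log n\le1$ and consider only partitions with $\Delta\le1$, since (9) is otherwise trivial. Let $m=9\eta^2n\log n$, which is the length bound of Lemma 3.

*Step 1: neighborhoods.* A *sketch* $\sigma$ consists of a nonincreasing list of positive integers $(n_j)$ with sum $n$ and, for each $n_j\ge M$, a label and a nonempty sequence of indices from $\{1,\dots,n\}$. The sequences must have total length at most $m$. The set of sketches does not depend on $S$.

By the classical bound $e^{\pi\sqrt{2n/3}}$ on the number of integer partitions, there are at most $e^{3\sqrt n}$ lists. The sequences and labels can be written as a single string of indices, each marked "continue", "end with label 0" or "end with label 1". The number $Q$ of sketches therefore satisfies
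$$\log Q\le3\sqrt n+m\log(4n).$$

Given $\sigma$, let $\tilde t_j$ be the mean of the inputs in its $j$-th sequence. Let $\mathcal F_\sigma$ be the set of classifiers
$$x\mapsto g'\Big(\arg\min_j\big\{\|x-t'_j\|^2+\varphi'(n_j/n)\big\}\Big)$$
such that, whenever $n_j\ge M$, the value $g'(j)$ is the recorded label and $\|t'_j-\tilde t_j\|^2\le\eta^2\kappa(n_j/n)/4$. The other centers and labels are arbitrary.

*Step 2: representatives.* Choose $f_\sigma\in\mathcal F_\sigma$ with $R(f_\sigma)\ge\sup_{\mathcal F_\sigma}R-\eta$. This choice uses only $\rho$ and the at most $m$ examples named in $\sigma$. Replacing those examples by fresh copies gives an i.i.d. sample independent of $f_\sigma$, and changes its empirical error by at most $m/n$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every sketch satisfies
$$
R(f_\sigma)-R_S(f_\sigma)\le\frac mn+\sqrt{\frac{\log(Q/\delta)}{2n}}\le C\eta\log n+\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{10}
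$$

*Step 3: comparison.* Assume (10), and let $f=g\circ T_\Pi$. Form $\sigma$ from the cell sizes of $\Pi$, the values of $g$, and the sequences of Lemma 3. Then $f\in\mathcal F_\sigma$, so $R(f)\le R(f_\sigma)+\eta$.

By the triangle inequality, the centers of $f_\sigma$ satisfy the hypothesis of Lemma 2. Moreover $f_\sigma(x_i)=f(x_i)$ unless $i$ lies in a small cell, is a mover, or is counted in (8). Hence
$$R_S(f_\sigma)\le R_S(f)+(1+r_\alpha)\tau_M+56\sqrt\Delta+\Delta+\eta^2+12\eta\log_2(2n).$$
Together with (10), this bounds $R(f)-R_S(f)$ by the right side of (9). The same bound for the decoder $1-g$ gives the other direction. ∎

**Corollary 5.**

*(i) Let $0<\alpha<1$ and $\theta=\alpha(1-\alpha)/(4-3\alpha)$. With probability at least $1-\delta$, for all $\Pi$ and $g$,*
$$
\operatorname{gap}(g\circ T_\Pi)\le C_\alpha\log n\left(\frac{e^{H_\alpha}}n\right)^{\theta}+57\sqrt\Delta+\sqrt{\frac{\log(1/\delta)}{2n}},
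$$
*where $C_\alpha$ depends only on $\alpha$. Consequently,*
$$c(h,\epsilon,\delta)\le e^h\operatorname{poly}_\alpha\!\Big(\frac{1+h}\epsilon\Big)+\frac{2\log(1/\delta)}{\epsilon^2}.$$

*(ii) Let $\alpha=1$. For $M<n$, the term $\tau_M$ in (9) is at most $H_1/\log(n/M)$. With $\xi=1+(1+e)h/\epsilon$,*
$$c(h,\epsilon,\delta)\le e^{\xi}\Big(\frac{C\xi}\epsilon\Big)^9+\frac{2\xi^2\log(1/\delta)}{\epsilon^2}.$$

*Proof.* (i) A small cell has $p_j\le p_j^\alpha(M/n)^{1-\alpha}$. Thus $\tau_M\le(M/K)^{1-\alpha}$, where $K=n/e^{H_\alpha}\in[1,n]$. Apply Theorem 4 to every integer $M\le n$, each with failure probability $\delta/n$. Then choose $M=\lceil K^{4\theta/\alpha}\rceil$, which is at most $n$. This gives $\tau_M\le2K^{-\theta}$ and $M^{-\alpha/4}\le K^{-\theta}$. The extra term $\sqrt{\log n/(2n)}$ is absorbed into the first term. The sample complexity follows because $H_\alpha\le h$ implies $\log n\le h+\log K$.

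(ii) A small cell has $\log(1/p_j)>\log(n/M)$, which gives the first claim. For the second, take $M=ne^{-\xi}$ and write $M=v^9$, where $v\ge C\xi/\epsilon$. If $H_1\le h$, the first term of (9) is at most $\epsilon-\epsilon/\xi$. Since $\log n=\xi+9\log v\le10v$, the third term is $O(1/v)$, and so is at most $\epsilon/(2\xi)$ for a large enough constant. The last term is also at most $\epsilon/(2\xi)$. ∎

The Shannon bound stated in Section 2 corresponds to $M=\log^{12}n$. If $\beta$ is selected from a finite grid after seeing the data, it is enough to divide $\delta$ by the size of the grid.

### Remark 1: Features That Use the Labels

Theorem 4 holds for every partition, however it was found. Suppose a supervised autoencoder minimizes $J(\Pi)+\lambda R_S(g\circ T_\Pi)$ over $\Pi$ and $g$. Comparison with an optimal partition gives $\Delta\le\lambda$, so the use of labels adds at most $57\sqrt\lambda$ to the bound.

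This is consistent with the overfitting encoder of Hafez-Kolahi et al. (2019). A feature that copies balanced labels without improving the reconstruction wastes a full bit, so its redundancy is of constant order.

## 5. Tightness of the Sample Complexity Bound

In the following examples, $\mathbf e_0,\dots,\mathbf e_K$ are orthonormal and $Z$ is uniform on $\{1,\dots,K\}$, independently of the other random choices. We take $K\ge100n^2$, and larger when needed. The $n$ training values of $Z$ are then distinct with probability at least $1-n^2/K$, and we work on this event.

**Example 1 (Order zero and $k$-means fail).** Let $n$ be odd, let $Y$ be a fair bit, and let $X=aY\mathbf e_0+\mathbf e_Z$ with $a=1/n$. Suppose both labels occur, with counts $n_0$ and $n_1$. If the $j$-th of $k$ cells has $s_{j0}$ and $s_{j1}$ points of the two labels, then
$$nD(\Pi)=n-k+a^2\sum_j\frac{s_{j0}s_{j1}}{s_{j0}+s_{j1}}.$$
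So the partition by label is the unique optimum of 2-means. It is also the unique optimum of (1) for $\alpha=0$ and $\beta=n(1-a^2/5)$. Indeed, each additional cell then has net cost $a^2/5$, while merging the two labels costs at least $(1-a^2/5)a^2/2>a^2/5$.

Let $t_0,t_1$ be the two means. A training point with label $y$ has squared distance $1-1/n_y$ from $t_y$, and more than $1$ from the other mean. The natural decoder therefore has training error zero. A test point with label $y$ and a new value of $Z$ satisfies
$$\|x-t_b\|^2=1+1/n_b+a^2(y-b)^2,\qquad b\in\{0,1\}.$$
Since $|1/n_0-1/n_1|\ge4/n^2>a^2$, it goes to the larger cell whatever its label.

Thus, with probability at least $2/3$, a one-bit feature learned without labels has gap at least $0.49$. This holds for every odd $n$, so the sample complexity at order zero is infinite. The mechanism is the attraction of a point to its own centroid, a known high-dimensional effect (Slonim et al., 2013).

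**Example 2 (The factor $1/\epsilon$, and orders above one).** We embed the heavy-tailed distribution of Hafez-Kolahi et al. (2019). For $0<\mu\le1/2$, let $(X,Y)=(0,0)$ with probability $1-\mu$, and let $(X,Y)=(\mathbf e_Z,1)$ otherwise. A binomial median is at most $\lceil n\mu\rceil$. So with probability greater than $1/3$, the tail points in the sample are distinct and have mass $\hat\mu\le\mu+1/n$.

Fix any $\alpha>0$ and take $\beta$ large. An optimal partition then separates distinct inputs, and by strict subadditivity of $\varphi$ it groups equal ones. A new tail point has squared distance $1$ from the center $0$ and $2$ from every other center, so it goes to the cell of $0$. The decoder with training error zero therefore has true error at least $\mu(1-n/K)$. On the other hand,
$$H_1\le\hat\mu(1+\log n),\qquad H_\alpha\le\frac\alpha{\alpha-1}\log\frac1{1-\hat\mu}\quad(\alpha>1).$$
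This has three consequences when $\delta\le1/3$.

- For $\alpha>1$, the entropy stays bounded as $n$ grows and the gap does not vanish. The sample complexity is infinite for every $h>0$ and all sufficiently small $\epsilon$.
- For $\alpha=1$, fix $h>0$ and take $n=\lfloor e^{h/\epsilon-3}\rfloor$ and $\mu=\epsilon+1/n$. For small $\epsilon$, the gap exceeds $\epsilon$ and $H_1\le h-2\epsilon+2(1+\log n)/n\le h$. Hence $c(h,\epsilon,\delta)\ge e^{h/\epsilon-3}$.
- For $0<\alpha<1$, take $\mu=1/2$. Since $H_\alpha\le\log n$ always holds, the factor $e^h$ in Corollary 5(i) is necessary.

**Example 3 (The square root of the redundancy).** Let $\alpha=\beta=1$, fix a small $\mu>0$, and let $n\to\infty$ with $K/n^2\to\infty$. Let $V$ equal $0$ with probability $\mu$ and each of $\pm1$ with probability $(1-\mu)/2$. Put $X=V\mathbf e_0+\mu\mathbf e_Z$. The label is $\mathbf 1[V=1]$ when $V\ne0$, and an independent fair bit when $V=0$. Every classifier has true error at least $\mu/2$.

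Form one cell for each label. Arrange that the two cells have equally many points with $V=0$, and equally many with $V\ne0$. In probability, this leaves out only $O(\sqrt n)$ points, which become singletons. The singletons contribute $o(1)$ to $J$ and to $H_1$. For large $n$ they attract no input, because their offsets in (2) grow like $\log n$.

The two main cells have equal offsets and opposite $\mathbf e_0$-coordinates. Each of their points is strictly closer to its own mean; for $V=0$ this is due to the $\mathbf e_Z$-coordinate. So the training error is $o(1)$, while
$$H_1=\log2+o(1),\qquad J(\Pi)\le\log2+\mu(1-\mu)+\mu^2+o(1).$$

To bound $\min J$ from below, delete the $\mathbf e_Z$-coordinates, which can only reduce the distortion. By (8), an optimal partition of the resulting sample does not split equal inputs. It therefore suffices to consider partitions of $\{-1,0,1\}$. Let $h_2$ be the binary entropy. Up to $o(1)$, the possible costs are:

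- at least $1-\mu$, if $-1$ and $1$ share a cell;
- $h_2(\mu)+(1-\mu)\log2$, if there are three cells;
- $h_2\big(\tfrac{1+\mu}2\big)+\tfrac{\mu(1-\mu)}{1+\mu}=\log2+\mu-\tfrac52\mu^2+O(\mu^3)$ otherwise.

For small $\mu$ the last is the least. Hence, with probability tending to one, $\Delta\le3\mu^2$ and the gap is at least $\mu/2-o(1)$. The other terms of (9) vanish for $M=\sqrt n$, so $\sqrt\Delta$ cannot be replaced by $o(\sqrt\Delta)$.

## 6. Generalization for a Stochastic Feature Extractor

We now turn to mutual information, again taking $\beta=1$. The problem in Definition 2 is convex, and this allows a different argument that gives the exact exponent.

### 6.1 Stability of the Optimal Encoder

Consider a finite set $V$ of indexed inputs. Projecting atoms onto the convex hull of these inputs cannot decrease any $L_q(x_i)$. An optimal codebook therefore exists, by compactness and Carathéodory's theorem. It need not be unique, but strict concavity of the logarithm makes the values
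$$F_V(i)=|V|\,L_q(x_i),\qquad i\in V,$$
the same for all optimal codebooks. Differentiating the objective toward a point mass at $t$ gives the classical optimality condition (Lindsay, 1983):
$$\sum_{i\in V}\frac{e^{-\|x_i-t\|^2}}{F_V(i)}\le1\qquad\text{for all }t\in\mathcal X. \tag{11}$$
The left side has average $1$ under an optimal codebook, so equality holds at its atoms. Taking $t=x_i$ shows that $F_V(i)\ge1$.

**Lemma 6.** *Let $V\subseteq W$.*

*(i) $\sum_{i\in V}|F_V(i)/F_W(i)-1|\le\sqrt{|V|\,|W\setminus V|}$.*

*(ii) If $W\setminus V=\{i_0\}$ and $q$ is optimal for $V$, then $|V|L_q(x_{i_0})\le F_W(i_0)$.*

*Proof.* Let $q$ be optimal for $V$, and put $u_i=|V|L_q(x_i)/F_W(i)$ for $i\in W$. Average (11) for $W$ over $q$, and average (11) for $V$ over an optimal codebook of $W$. This gives
$$\sum_{i\in W}u_i\le|V|,\qquad\sum_{i\in V}\frac1{u_i}\le|W|.$$
Adding the two inequalities and subtracting $2|V|$, we obtain
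$$\sum_{i\in V}\frac{(u_i-1)^2}{u_i}+\sum_{i\in W\setminus V}u_i\le|W\setminus V|.$$
This proves (ii). Part (i) follows from Cauchy–Schwarz and $\sum_{i\in V}u_i\le|V|$. ∎

We also need a covering bound for a single atom. It follows from the perceptron argument of Zhang (2002), and Appendix A gives the proof.

**Lemma 7.** *Let $x_1,\dots,x_N\in\mathcal X$ with $N\ge3$, let $\Lambda=2\log N$, and let $0<\eta\le1$. There is a set $\mathcal N\subset[0,\Lambda]^N$ with $\log|\mathcal N|\le C\eta^{-2}\log^3N$ such that, for every $t\in\mathcal X$, some $d\in\mathcal N$ satisfies $|d_i-\min(\Lambda,\|x_i-t\|^2)|\le\eta$ for all $i$.*

### 6.2 The Exact Exponent

**Theorem 8.** *Fix $\beta>0$, $M\in[1,n)$ and any distribution $\rho$. With probability at least $1-\delta$, every optimal codebook and every decoder satisfy*
$$\operatorname{gap}\le\frac{\hat I}{\log(n/M)}+\frac{C\sqrt{\log n}}{\delta M^{1/6}}. \tag{12}$$
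*Consequently, with $\xi=1+h/\epsilon$,*
$$c(h,\epsilon,\delta)\le e^{\xi}\Big(\frac{C\xi}{\epsilon\delta}\Big)^9.$$
*Conversely, for fixed $h>0$, $\delta\le1/3$ and all sufficiently small $\epsilon$, we have $c(h,\epsilon,\delta)\ge e^{h/\epsilon-3}$.*

*Proof.* Put $\eta=\sqrt{\log n}/M^{1/6}\ge n^{-1/6}$. We may assume $\eta\le1/2$. Draw a set $S'$ of $m=\lceil\eta^2n\rceil\le2\eta^2n$ further examples. We identify samples with their index sets, and put $W=S\cup S'$ and $N=n+m\le2n$. Define
$$a_t(i)=\frac{e^{-\|x_i-t\|^2}}{F_W(i)},\qquad\bar a_t(i)=\min\{a_t(i),1/M\}.$$
These functions do not depend on how $W$ is split into $S$ and $S'$. By (11), $\sum_{i\in W}a_t(i)\le1$. For $y\in\{0,1\}$, let
$$G_y=\sup_t\Big(\sum_{i\in W:\,y_i=y}\bar a_t(i)-\frac Nm\sum_{i\in S':\,y_i=y}\bar a_t(i)\Big)_+.$$

*Step 1: the information term.* Let $q$ be optimal for $S$, and put $\pi_j(i)=p(j|x_i)/(nw_j)$ for $i\in S$. Equality in (11) gives $\sum_{i\in S}\pi_j(i)=1$. Thus $w$ is the empirical marginal of $T$, and $\pi_j$ is the posterior on the training set. Define
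$$\tau=\sum_jw_j\sum_{i\in S}(\pi_j(i)-1/M)_+.$$
The function $\psi(s)=s\log s-s+1$ is convex and nonnegative, so $\psi(s)\ge(s-n/M)_+\log(n/M)$. Therefore
$$\hat I=\sum_j\frac{w_j}n\sum_{i\in S}\psi(n\pi_j(i))\ge\tau\log(n/M). \tag{13}$$

*Step 2: comparing the two samples.* Put $u_i=nL_q(x_i)/F_W(i)$ for $i\in W$. Then
$$nw_j\,a_{t_j}(i)=u_i\,p(j|x_i). \tag{14}$$
For $i\in S$ we have
$$\pi_j(i)\le\bar a_{t_j}(i)+(\pi_j(i)-1/M)_++|\pi_j(i)-a_{t_j}(i)|.$$
By (14), the $w$-average of the last term is $|u_i-1|/n$. Hence Lemma 6(i) gives, for every decoder $g$,
$$
R_S=\sum_jw_j\sum_{i\in S:\,y_i\ne g(j)}\pi_j(i)\le\sum_jw_j\sum_{i\in W:\,y_i\ne g(j)}\bar a_{t_j}(i)+\tau+\sqrt{m/n}.
$$
Let $\ell_i\in[0,1]$ be the error probability on example $i$. By the definition of $G_y$, the inequality $\bar a\le a$, and (14), the double sum on the right is at most
$$G_0+G_1+\frac Nn\cdot\frac1m\sum_{i\in S'}u_i\ell_i.$$
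For $i\in S'$, Lemma 6(ii) gives $u_i\le u_i^+:=F_{S\cup\{i\}}(i)/F_W(i)$. So $u_i\ell_i\le\ell_i+|u_i^+-1|$. Altogether $R_S\le R_{S'}+\tau+\Xi$, where
$$\Xi=\sqrt{\frac mn}+\frac mn+G_0+G_1+\frac2m\sum_{i\in S'}|u_i^+-1|.$$
The variable $\Xi$ depends on neither $q$ nor $g$. Average over $S'$, and apply the result to both $g$ and $1-g$. For every optimal $q$ and every $g$,
$$|R-R_S|\le\tau+\mathbb E[\Xi\mid S]. \tag{15}$$

*Step 3: $\mathbb E\,\Xi=O(\eta)$.* For $i\in S'$, exchangeability within $S\cup\{i\}$ and Lemma 6(i) give $\mathbb E|u_i^+-1|\le\sqrt{m/n}=O(\eta)$.

To bound $G_y$, condition on the unordered sample $W$, so that $S'$ is a uniform subset of size $m$. Given $t$, choose $d$ as in Lemma 7, and put
$$b(i)=\mathbf 1[y_i=y]\,\bar a_t(i),\qquad v(i)=\mathbf 1[y_i=y]\min\{e^{-d_i}/F_W(i),1/M\}.$$
Since $F_W\ge1$,
$$e^{-\eta}b\le v\le e^\eta(b+N^{-2}). \tag{16}$$
At most $|\mathcal N|$ vectors $v$ arise. Each has $\sum_Wv\le3$, and hence $\sum_Wv^2\le3/M$.

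Let $\zeta_v=\sum_Wv-\frac Nm\sum_{S'}v$. An exponential moment under sampling without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get, for $\lambda\ge0$,
$$\mathbb E\,e^{\lambda\zeta_v}\le\exp\Big(\frac{\lambda^2N}{2m}\sum_Wv^2\Big)\le\exp\Big(\frac{3\lambda^2N}{2mM}\Big).$$
The usual maximal inequality shows that $\zeta=\max_v(\zeta_v)_+$ satisfies
$$\mathbb E\,\zeta\le\sqrt{\frac{6N\log(|\mathcal N|+1)}{mM}}\le C\sqrt{\frac{\log^3n}{\eta^4M}}=C\eta.$$
By (16),
$$\frac Nm\sum_{S'}b\ge e^{-\eta}\Big(\sum_Wv-\zeta\Big)-\frac1N\ge e^{-2\eta}\sum_Wb-\zeta-\frac1N.$$
Since $\sum_Wb\le1$, it follows that $G_y\le2\eta+\zeta+1/N$. Thus $\mathbb E\,\Xi=O(\eta)$. Markov's inequality, (13) and (15) now prove (12).

*Step 4: sample complexity.* Take $M=ne^{-\xi}=s^9$, where $s\ge C\xi/(\epsilon\delta)$. If $\hat I\le h$, the first term of (12) is at most $\epsilon-\epsilon/\xi$. Since $\log n\le10s$, the second is $O(1/(\delta s))$, which is at most $\epsilon/\xi$ for a large enough constant.

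For the converse, use Example 2 and let $\beta\to\infty$. The information $\hat I$ is at most the entropy of the empirical input distribution, and hence at most $\hat\mu(1+\log n)$. Equality in (11) and $F_S\ge1$ place every atom within $\sqrt{\log n/\beta}$ of a training input. Since $L_q(x_i)\ge1/n$, the atoms near each training input have total weight at least $1/(2n)$ once $\beta$ is large.

Give each atom the label of its nearest training input. The training error tends to zero. A new tail point has squared distance $1+o(1)$ from the atoms near $0$ and $2-o(1)$ from all others, so it is misclassified with probability tending to one. The choices of $n$ and $\mu$ made for $\alpha=1$ in Example 2 complete the proof. ∎

### 6.3 Comparison with Existing Theoretical Studies

The IB bounds of Shamir et al. (2010) are uniform over encoders but assume finite alphabets. As Hafez-Kolahi et al. (2019) explain, their constants require the sample to cover essentially all inputs. Theorems 4 and 8 apply even if no input is ever seen twice.

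The bound of Kawaguchi et al. (2023) contains the mutual information between the trained encoder and the sample. For our encoders this can exceed $n$: if the inputs have a component along $\mathbf e_Z$, however small, the centroids reveal all the observed values of $Z$. The bounds of Sefidgaran et al. (2023) and Bansal et al. (2021) involve the behavior of the encoder on test data, which must be controlled separately. Every data-dependent quantity on the right of (9) and (12) is determined by the training inputs and the fitted partition or codebook. Suzuki and Wang (2025) bound the gap using the Rényi entropy of the data distribution, which corresponds to a fixed representation.

Work on learned quantizers mostly bounds the *value* of the unsupervised objective. Examples include Linder (2002) for entropy-constrained quantizers, Biau et al. (2008) and Appert and Catoni (2021) for $k$-means in Hilbert spaces, and Futami and Fujisawa (2025) for vector-quantized autoencoders. Such results do not control a downstream classifier. In Example 1, the training and test distortions differ by $O(1/n)$ in probability, although the classification gap is nearly $1/2$.

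Finer results, such as those of Levrard (2015), assume that little mass lies near the cell boundaries. Lemma 2 derives an empirical property of this kind from the objective itself. Its closest relative known to us is the separation between cells that Telgarsky and Vattani (2010) obtain from single-point moves in $k$-means. That separation holds in Example 1, so it is not sufficient for generalization.

## 7. Discussion

Compression can guarantee generalization for features learned from the training set, with no restriction on the capacity of the encoder. Two conditions suffice: the features use few bits, and they use those bits nearly optimally to reconstruct the input. The choice of entropy matters. Counting feature values gives no rigidity, and orders above one ignore the rare cells. Shannon entropy controls both effects at an exponential cost in $1/\epsilon$, while the orders strictly between zero and one control both at a polynomial cost.

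The results have clear limits. They concern squared error in a fixed Hilbert space, possibly after a fixed feature map, and they do not cover networks trained only on a classification loss. They bound the gap and do not promise that the features are useful for a given task. The redundancy refers to a global optimum, which we do not claim can be computed efficiently. The constants are also far too large for numerical use.

Three quantitative questions remain open. For deterministic Shannon compression, the coefficient of $H/\epsilon$ in the exponent is only shown to lie between $1$ and $1+e$. The exponent $\theta$, whose largest value is $1/9$ at $\alpha=2/3$, is unlikely to be optimal. Finally, we do not know whether Theorem 8 holds with a logarithmic dependence on $1/\delta$.

## Appendix A. Covering the Distances to One Atom

*Proof of Lemma 7.* If $\|x_i-t\|^2\ge\Lambda$ for all $i$, use the constant vector $\Lambda$. Otherwise choose an index $a$ with $\|x_a-t\|^2<\Lambda$, and put $z_i=x_i-x_a$ and $v=t-x_a$. If $\|z_i\|^2>4\Lambda$, then $\|x_i-t\|^2>\Lambda$, and we set $d_i=\Lambda$. For the remaining indices we approximate
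$$\|x_i-t\|^2=\|z_i\|^2-2\langle z_i,v\rangle+\|v\|^2.$$

Start from $\tilde v=0$. While one of these indices has $|\langle z_i,v-\tilde v\rangle|>\eta/4$, add $\pm\eta z_i/(16\Lambda)$ to $\tilde v$, with the sign of that inner product. Each step decreases $\|v-\tilde v\|^2$ by at least
$$\frac{\eta^2}{32\Lambda}-\frac{\eta^2}{64\Lambda}=\frac{\eta^2}{64\Lambda}.$$
So there are at most $64\Lambda^2/\eta^2$ steps.

Let $s$ be the multiple of $\eta$ nearest to $\|v\|^2$. Define $d_i$ by clipping $\|z_i\|^2-2\langle z_i,\tilde v\rangle+s$ to $[0,\Lambda]$. The error is at most $\eta$. The vector $d$ is determined by $a$, $s$ and the signed list of steps. Hence
$$|\mathcal N|\le1+N(\Lambda/\eta+2)(2N+1)^{64\Lambda^2/\eta^2},$$
which gives the stated bound. ∎

## References

Appert, G., Catoni, O. (2021). New bounds for k-means and information k-means. arXiv:2101.05728.

Bansal, Y., Kaplun, G., Barak, B. (2021). For self-supervised learning, rationality implies generalization, provably. *ICLR*.

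Biau, G., Devroye, L., Lugosi, G. (2008). On the performance of clustering in Hilbert spaces. *IEEE Trans. Inf. Theory* 54.

Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18.

Chou, P., Lookabaugh, T., Gray, R. (1989). Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.* 37.

Futami, F., Fujisawa, M. (2025). Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. *NeurIPS*.

Hafez-Kolahi, H., Kasaei, S., Soleymani-Baghshah, M. (2019). Do compressed representations generalize better? arXiv:1909.09706.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Inaba, M., Katoh, N., Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.

Kawaguchi, K., Deng, Z., Ji, X., Huang, J. (2023). How does information bottleneck help deep learning? *ICML*.

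Kulis, B., Jordan, M. (2012). Revisiting k-means: new algorithms via Bayesian nonparametrics. *ICML*.

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43.

Linder, T. (2002). Lagrangian empirical design of variable-rate vector quantizers: consistency and convergence rates. *IEEE Trans. Inf. Theory* 48.

Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Littlestone, N., Warmuth, M. (1986). Relating data compression and learnability. Manuscript.

Sefidgaran, M., Zaidi, A., Krasnowski, P. (2023). Minimum description length and generalization guarantees for representation learning. *NeurIPS*.

Shamir, O., Sabato, S., Tishby, N. (2010). Learning and generalization with the information bottleneck. *Theoret. Comput. Sci.* 411.

Shwartz-Ziv, R., Painsky, A., Tishby, N. (2019). Representation compression and generalization in deep neural networks. Manuscript.

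Slonim, N., Aharoni, E., Crammer, K. (2013). Hartigan's K-means versus Lloyd's K-means: is it time for a change? *IJCAI*.

Strouse, D., Schwab, D. (2017). The deterministic information bottleneck. *Neural Computation* 29.

Suzuki, A., Wang, J. (2025). Overfitting has a limitation: a model-independent generalization gap bound based on Rényi entropy. arXiv:2506.00182.

Telgarsky, M., Vattani, A. (2010). Hartigan's method: k-means clustering without Voronoi. *AISTATS*.

Tishby, N., Pereira, F., Bialek, W. (1999). The information bottleneck method. *Allerton Conference*.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR* 2.
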